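# Reciprocal Arcsine Laws for β-Type Learning Automata with Undecided Bayesian Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian estimators of a β-type learning automaton never settle when several of their states fit the environment equally well. We ask how the automaton then divides its trials. For any finite numbers of states and actions, we find the limit law of the number of choices of every action. Only three orders occur: $t$, $(\log t)^2$ and $\log t$. The actions of order $t$ share the trials in proportion to the reciprocals of independent Brownian occupation times. With 2-state estimators and $r$ actions, a unique optimal action on the threshold $\hat\mu$ has mean share $1/\sqrt r$. This boundary law also governs the P-model environments in which the automaton is known to be optimal: their worst regret is asymptotic to $(1-\hat\mu)(1-1/\sqrt r)\,t$.

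## 1 Introduction

A learning automaton (LA) must find a good action using only the penalties of the actions it has tried [1]. The β-type LA [2] gives each action a Bayesian estimator with finitely many states. In bandit terminology it is Thompson sampling [3] with independent finite priors, which need not contain the truth.

Hara, Kanayama, Watanabe, Kato and Kamaya [4] showed that 2-state estimators give an optimal LA when a threshold separates the best action from the others. Their proof uses the asymptotic carrier, the set of best-fitting states. They remark that the state probabilities range from 0 to 1 when the carrier has two points, a phenomenon that goes back to Berk [5]. They do not ask what the automaton does in that case. The answer involves feedback, because an estimator is updated only when its action is chosen.

For misspecified learners, Esponda, Pouzo and Yamamoto [6] describe action frequencies by a differential inclusion, which does not select a probability law at a tie. Fudenberg, Lanzani and Strack [7] show that a limit action must be a best reply to all best-fitting models. Dai, Chen and Qian [8] classify two-action, two-model Thompson sampling by the signs of the likelihood drifts, and give stability conditions for larger classes.

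For continuous priors, Fan and Glynn [9] obtain logarithmic laws for inferior actions. Kalvit and Zeevi [10] find the limiting shares of two equal actions with deterministic responses. Han [11] characterizes the shares of tied actions under Gaussian Thompson sampling through the invariant law of a stochastic differential equation.

In this study, we solve the case of independent finite priors without excluding ties. To our knowledge, the resulting law of the shares and the intermediate order $(\log t)^2$ are new. The nearest probabilistic result is the multidimensional arcsine law of Barlow, Pitman and Yor [12], whose weights are stable variables. Running several processes on separate clocks, as we do, is familiar from index policies [13].

## 2 Learning Automaton

**(1) Random Environment**

There are $r\ge2$ actions and a finite set $X\subset[0,1]$ of at least two normalized penalties. Action $i$ has a response distribution $f_i$, positive on $X$, with mean $c_i$. The case $X=\{0,1\}$ is the P-model.

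We draw all responses in advance. The *tape* of action $i$ is an i.i.d. sequence $x_{i1},x_{i2},\dots$ with law $f_i$, and the $n$-th choice of $i$ receives $x_{in}$. The tapes are independent.

**(2) Measures of Performance**

Let $T_i(t)$ be the number of choices of $i$ in the first $t$ trials. The LA is *optimal* if its conditional probability of choosing an action with least $c_i$ tends to 1 almost surely. Its *regret* is
$$R(t)=\sum_i\big(c_i-\min_jc_j\big)\,E\,T_i(t).\tag1$$

## 3 β-Type Learning Automaton with m-state Bayesian Estimators

Every estimator $BE_i$ has the same $m\ge2$ states. State $k$ has a real output $\mu_k$ and a positive likelihood $q^k$ on $X$. Fix $\gamma>0$ and put $\ell_k=\gamma\log q^k$. We assume that
$$\text{no }\ell_k\text{ is a convex combination of the others.}\tag2$$
By Hölder's inequality, (2) holds for distinct probability distributions $q^k$. It therefore also holds for the likelihoods $q^k(x)=\mu_k^x(1-\mu_k)^{1-x}$ of [4] with distinct $\mu_k\in(0,1)$, whose logarithms are affine in $x$.

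After $n$ responses, $BE_i$ is at *position* $n$ and has state probabilities
$$\lambda_{ik}(n)=\frac{e^{Z_{ik}(n)}}{\sum_le^{Z_{il}(n)}},\qquad Z_{ik}(n)=\sum_{j\le n}\ell_k(x_{ij}).\tag3$$
Its *leader* is the most probable state, taking the smallest index if there are several. The automaton runs as follows.

**Step 0:** All positions are 0.

**Step 1:** Each estimator independently draws a state from (3) and emits its output. One of the actions with the lowest output is chosen uniformly.

**Step 2:** The chosen action advances one position. Return to Step 1.

Uniform tie-breaking is our reading of [4], where it corresponds to the factor $1/r$ in equation (40). The normalization of the responses is held fixed.

The *2-state automaton* of [4] has $0<\mu_1<\mu_2<1$. For it, $\ell_2(x)-\ell_1(x)=\kappa(x-\hat\mu)$, where
$$\kappa=\gamma\log\frac{\mu_2(1-\mu_1)}{\mu_1(1-\mu_2)},\qquad \hat\mu=\frac\gamma\kappa\log\frac{1-\mu_1}{1-\mu_2}.\tag4$$
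Theorem 4.2 of [4] states that it is optimal if
$$c_1<\hat\mu<c_i\qquad(i\ne1).\tag5$$

## 4 Limit Laws

The asymptotic carrier of action $i$ and the *level* $v$ of the automaton are
$$M_i=\operatorname*{arg\,max}_kE_{f_i}\ell_k,\qquad v=\min_i\max_{k\in M_i}\mu_k.\tag6$$
Call a state *low* if its output is at most $v$, and *high* otherwise. Divide the actions into three classes:

- $I_1$: the carrier has only low states. This class is nonempty.
- $I_2$: the carrier has both low and high states.
- $I_3$: the carrier has only high states.

Let $W_i=(W_{ik})_{k\in M_i}$ be independent centered Brownian motions with covariances $\operatorname{Cov}_{f_i}(\ell_k,\ell_l)$. For $i\in I_1$, the carrier contains a state with output $v$. Put
$$\Lambda_i(s)=\int_0^s\mathbf 1\{\text{the largest coordinate of }W_i(u)\text{ has output }v\}\,du,\qquad A_i=\Lambda_i(1).\tag7$$
For $i\in I_2$, with maxima taken within $M_i$, put
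$$\Theta_i=\inf\Big\{s:\max_{k\text{ high}}W_{ik}(s)-\max_{k\text{ low}}W_{ik}(s)\ge1\Big\}.\tag8$$
For $i\in I_3$, put $\Delta_i=\max_kE_{f_i}\ell_k-\max_{k\text{ low}}E_{f_i}\ell_k>0$. We write $\Rightarrow$ for convergence in law as $t\to\infty$.

**Theorem 4.1.** Almost surely $A_i>0$ and $\Theta_i<\infty$. Moreover:

(a) Jointly over $i\in I_1$,
$$\frac{T_i(t)}t\ \Rightarrow\ \frac{1/A_i}{\sum_{j\in I_1}1/A_j}.\tag9$$

(b) For $i\in I_2$, $\;T_i(t)/(\log t)^2\Rightarrow\Theta_i$.

(c) For $i\in I_3$, $\;T_i(t)/\log t\to1/\Delta_i$ in probability.

**Corollary 4.1.** Consider the 2-state automaton, and let $\sigma_i^2=\operatorname{Var}_{f_i}(\ell_2-\ell_1)$.

(a) Suppose $\min_ic_i\ge\hat\mu$. Then (9) holds over all actions. The variable $A_i$ has the arcsine density $1/(\pi\sqrt{a(1-a)})$ if $c_i=\hat\mu$, and $A_i=1$ otherwise. If only action 1 lies on the threshold, then $E\,T_1(t)/t\to1/\sqrt r$.

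(b) Suppose $\min_ic_i<\hat\mu$. Then the actions below the threshold have equal limiting shares. If $c_i=\hat\mu$, then $T_i(t)/(\log t)^2\Rightarrow(\sigma_i\zeta)^{-2}$, where $\zeta$ is standard normal. If $c_i>\hat\mu$, then $T_i(t)/\log t\to1/(\kappa(c_i-\hat\mu))$ in probability.

In class $I_2$, the mean can be far larger than the typical value.

**Theorem 4.2.** Suppose that the outputs take two values, that $I_1=\{1\}$, and that the carrier of an action $i\neq1$ contains all $m$ states.

(a) If $m=2$, then
$$E\,T_i(t)\sim\frac2{\sigma_i\sqrt\pi}\,\sqrt t\,\log t .$$

(b) If $m=3$, let $\rho$ be the correlation under $f_i$ of the two differences $\ell_{\rm high}-\ell_{\rm low}$. Put $\theta=\pi-\arccos\rho$ if there is one low state, and $\theta=\pi+\arccos\rho$ if there are two. If $p=\pi/\theta<2$, then
$$E\,T_i(t)\asymp t^{1-p/2}(\log t)^p .$$

**Theorem 4.3.** For the 2-state automaton, let $R^*(t)$ be the supremum of $R(t)$ over the P-model environments satisfying (5). For every $\gamma>0$,
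$$\lim_{t\to\infty}\frac{R^*(t)}t=(1-\hat\mu)\Big(1-\frac1{\sqrt r}\Big).$$

Throughout the proofs, $L=\log t$ and $b=\max_{k,l,x}|\ell_k(x)-\ell_l(x)|$. The positive constants $C,\eta$ may change from line to line.

**Definition 4.1.** Among the first $t$ trials, let $N(t)$ count those in which some action of $I_1$ draws a high state. Let $K(t)$ count those in which all actions do. Put
$$G_i(n)=-\log\sum_{k\text{ low}}\lambda_{ik}(n),\qquad\tau_i(y)=\min\{n:G_i(n)\ge y\}.\tag{10}$$
The steps of $G_i$ have size at most $b$, and $G_i(0)\le\log m$.

**Lemma 4.1.**

(a) For each $k\in M_i$, the support of $W_i(1)$ contains a point whose $k$-th coordinate is strictly largest. Also $A_i>0$ and $\Theta_i<\infty$ almost surely.

(b) Given all tapes, $P(T_i(t)\le L/2b)\le Ct^{-2}$.

(c) The expected number of trials up to $t$ in which $i$ is chosen with a state other than its leader is $O(\sqrt t\,L)$.

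**[Proof of Lemma 4.1]**

(a) By (2) and separation, some function $g$ satisfies $E_{f_i}[(\ell_k-\ell_l)g]>0$ for all $l\ne k$. For $l\in M_i$ this expectation is a covariance. Thus $(\operatorname{Cov}_{f_i}(\ell_l,g))_{l\in M_i}$ is the required point.

By scaling and Blumenthal's zero-one law, each coordinate is therefore largest for a positive length of time in every interval $[0,s]$. This gives $A_i>0$. The supremum over $s$ of the difference in (8) is positive and has a scale-invariant law, so it is infinite.

(b) At position $n$, a state with the smallest output has probability at least $e^{-bn}/m$. While $n\le L/2b$, action $i$ is thus chosen with probability at least $t^{-1/2}/(mr)$ in each trial. Apply the binomial lower tail bound.

(c) Call a position *close* if $|Z_{ik}-Z_{il}|\le2L+\log m$ for some $k\ne l$. If $\ell_k-\ell_l$ is not constant, the Kolmogorov–Rogozin concentration inequality bounds this probability at position $n\ge1$ by $CL/\sqrt n$. If it is constant, it is nonzero and contributes $O(L)$ positions.

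So the expected number of close positions before $t$ is $O(\sqrt t\,L)$, and each is left at most once. At any other position, a trial draws a non-leader with probability at most $t^{-2}$. ∎

**Lemma 4.2.** Almost surely, $N(t)=o(t)$, $T_i(t)=o(t)$ for $i\notin I_1$, and $K(\infty)<\infty$.

**[Proof of Lemma 4.2]**

By the strong law, the probability (3) outside $M_j$ is almost surely $O(e^{-\eta n})$. By Lemma 4.1(b), eventually $T_j(s)>(\log s)/2b$ for every $j$. Hence the conditional probability that trial $s$ is counted by $N$ is $O(s^{-\eta})$. Lévy's conditional Borel–Cantelli lemma gives $N(t)=O(t^{1-\eta})$ for some $\eta\in(0,1)$.

Fix $i\notin I_1$ and a high state $k\in M_i$. Call position $n$ *deep* if $G_i(n)\ge n^{1/3}$, and let $H(n)$ count the deep positions before $n$. We claim that $H(n)=n^{1-o(1)}$ almost surely.

Put $n_j=j!$. Let $E_j$ be the event that, for all $l\in M_i\setminus\{k\}$ and all $n\in[n_{j+1}/2,n_{j+1}]$, the increment of $Z_{ik}-Z_{il}$ from $n_j$ to $n$ exceeds $\sqrt{n_{j+1}}$. These events are independent. By Donsker's theorem, Lemma 4.1(a) and the Brownian support theorem, $\liminf P(E_j)>0$. Hence, for all large $J$, some $E_j$ with $J-\sqrt J\le j\le J$ occurs.

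By the law of the iterated logarithm, the differences within $M_i$ at position $n_j$ are $o(\sqrt{n_{j+1}})$. States outside $M_i$ fall behind linearly. So for large $j$, the event $E_j$ makes all of $[n_{j+1}/2,n_{j+1}]$ deep. For $n_{J+1}<n\le n_{J+2}$ we obtain
$$H(n)\ge\tfrac12n\,(J+2)^{-\sqrt J-1}=n^{1-o(1)},$$
which proves the claim.

The probability that, in trial $s$, action $i$ draws a low state at a deep position $n\ge(\log s)^4$ is at most $\exp(-(\log s)^{4/3})$. This happens only finitely often. When $i$ is chosen with a high state, the trial is counted by $N$. Therefore
$$H(T_i(t))\le L^4+N(t)+O(1),$$
and the claim gives $T_i(t)=o(t)$.

Consequently, in every late trial $s$, some action of $I_1$ is at a position of at least $s/2r$. It draws a high state with probability $O(e^{-\eta s})$. These probabilities are summable, so $K(\infty)<\infty$. ∎

The next lemma is the source of the reciprocals in (9).

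**Lemma 4.3.** Let $\Lambda_1,\dots,\Lambda_d$ be independent, continuous, nondecreasing processes. Suppose that $\Lambda_i(s)$ has the law of $sA_i$ for each $s\ge0$, where the $A_i$ are independent and positive. Almost surely there is exactly one probability vector $S$ with $\Lambda_1(S_1)=\dots=\Lambda_d(S_d)$. It has the law of $\big(A_i^{-1}/\sum_jA_j^{-1}\big)_i$.

**[Proof of Lemma 4.3]**

For fixed $u$ we have $\int_0^\infty P(sA_i=u)\,ds=0$, so almost surely $\Lambda_i$ has no interval of constancy at height $u$. Each process has only countably many such heights. By independence, no two processes share one.

Two solutions must have the same height, since otherwise one would exceed the other in every coordinate. They then agree in all coordinates but at most one, and hence in all. This proves uniqueness.

Take an integer $\nu$ and independent uniform variables $\xi_i$ on $[0,1]$. Define strictly increasing marks
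$$Y_i(n)=\Lambda_i(n/\nu)+(n+\xi_i)/\nu^2\qquad(n\ge1),$$
and put $Y_i(0)=-\infty$. Let $\nu S_i^\nu$ be the number of marks of $i$ among the $\nu$ smallest marks. Then $Y_i(\nu S_i^\nu)<Y_j(\nu S_j^\nu+1)$ for all $i,j$. Every limit point of $S^\nu$ as $\nu\to\infty$ is therefore a solution. Thus $S$ exists and $S^\nu\to S$ almost surely.

For $\sum_i n_i=\nu$, decompose according to the owner of the $\nu$-th smallest mark:
$$P(\nu S^\nu=n)=\sum_{i:\,n_i\ge1}\int P(Y_i(n_i)\in du)\prod_{j\ne i}\big[P(Y_j(n_j)<u)-P(Y_j(n_j+1)\le u)\big].$$
This formula involves only the law of each $\Lambda_i$ at single times. Hence the law of $S$ is unchanged when $\Lambda_i$ is replaced by the straight line $s\mapsto sA_i$. For these lines, $S_i$ is proportional to $1/A_i$. ∎

**[Proof of Theorem 4.1]**

(a) For $i\in I_1$, let $B_i(t)$ count the choices of $i$ made with output $v$. Let $U_i(n)$ count the positions before $n$ whose leader has output $v$.

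Take $i,j\in I_1$. When both emit $v$, they have the same probability of being chosen. If one is chosen with output $v$ and the other does not emit $v$, the trial is counted by $N$. So $B_i-B_j$ differs by at most $N(t)$ from a martingale with bounded increments. Lemma 4.1(c) gives $B_i(t)-U_i(T_i(t))=o_P(t)$. With Lemma 4.2, we obtain
$$U_i(T_i(t))-U_j(T_j(t))=o_P(t),\qquad\sum_{i\in I_1}T_i(t)=t-o_P(t).\tag{11}$$

States outside $M_i$ lead only finitely often, and distinct coordinates of $W_i$ are equal on a null set of times. Donsker's theorem therefore gives $U_i(\lfloor ts\rfloor)/t\Rightarrow\Lambda_i(s)$, jointly in $i$ and in the uniform norm on $[0,1]$.

Consider any subsequential joint limit of these processes and $(T_i(t)/t)_{i\in I_1}$. By (11), it consists of the $\Lambda_i$ and a probability vector $S$ that equalizes the $\Lambda_i(S_i)$. Brownian scaling verifies the hypothesis of Lemma 4.3, which proves (9). We also see that $B_j(t)/t$ has an almost surely positive limit in law for $j\in I_1$.

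(b), (c) We have $G_i=\max_kZ_{ik}-\max_{k\text{ low}}Z_{ik}+O(1)$. Fix $y>0$. In class $I_3$, the strong law gives $\tau_i(yL)/L\to y/\Delta_i$. In class $I_2$, both maxima are eventually attained in $M_i$, and Donsker's theorem gives $\tau_i(yL)/L^2\Rightarrow y^2\Theta_i$. Here the Brownian passage time is almost surely continuous at each fixed height, by monotonicity and scaling.

It thus suffices to show, for $\varepsilon\in(0,1)$, that with probability tending to 1,
$$\tau_i((1-\varepsilon)L)\le T_i(t)\le\tau_i((1+2\varepsilon)L).$$

For $y>\log m$, let $d_i(y)$ count the choices of $i$ up to time $t$ at positions with $G_i\ge y$. For any integer $d\ge0$, the $d+1$ positions ending at $\tau_i(y+bd)$ all have $G_i\ge y$. Hence
$$T_i(t)\le\tau_i\big(y+b\,d_i(y)\big).\tag{12}$$
Take $y=(1+\varepsilon)L$. With probability at least $1-t^{-\varepsilon}$, no low state is drawn at such a position, and then $d_i(y)\le K(\infty)$. The upper bound follows from Lemma 4.2.

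Call a trial *open* if all actions other than $i$ emit at least $v$. There are at least $B_j(t)$ open trials for $j\in I_1$, and so at least $t^{1-\varepsilon/2}$ with probability tending to 1. Before position $\tau_i((1-\varepsilon)L)$, an open trial selects $i$ with conditional probability at least $t^{\varepsilon-1}/r$. A binomial variable with these parameters has order $t^{\varepsilon/2}$, whereas $\tau_i((1-\varepsilon)L)=O_P(L^2)$. The lower bound follows. ∎

**[Proof of Corollary 4.1]**

In (a) we have $v=\mu_2$, and Lévy's arcsine law identifies $A_i$. With one action on the threshold, its mean limiting share is
$$E\frac1{1+(r-1)A_1}=\frac2\pi\int_0^{\pi/2}\frac{du}{1+(r-1)\sin^2u}=\frac1{\sqrt r}.$$
In (b) we have $v=\mu_1$, and the reflection principle identifies $\Theta_i$. ∎

**[Proof of Theorem 4.2]**

Let $\mathcal G$ be generated by the tapes of actions $2,\dots,r$. All conditional bounds below are uniform in the tapes conditioned on. Let $h_j(n)$ be the probability of a high state at position $n$ of action $j$. Hoeffding's inequality gives $Eh_1(n)\le Ce^{-\eta n}$. With Lemma 4.1(b), this yields $E[N(t)\mid\mathcal G]=o(t)$.

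Consider the trials in which actions $2,\dots,r$ all draw high states. Each selects action 1 with probability at least $1/r$. At the $k$-th such trial, action 1 is therefore at a position of at least $k/2r$, except with exponentially small probability. So, given $\mathcal G$, it draws a high state there with probability at most $Ce^{-\eta k}$. Summing gives $P(K(\infty)\ge k\mid\mathcal G)\le Ce^{-\eta k}$.

The number of low draws at positions with $G_j\ge L$ is dominated by a binomial $(t,1/t)$ variable. Therefore
$$P(d_j(L)\ge k\mid\mathcal G)\le Ce^{-\eta k}\qquad(j\ne1).\tag{13}$$
Since $\tau_j(2L)=O_P(L^2)$, (12) and (13) give $E[T_j(t)\mid\text{tape }i]=o(t)$ for $j\ne1,i$.

Put $F(y,n)=E\min(\tau_i(y),n)$ and fix $\varepsilon\in(0,1)$.

*Upper bound.* The process $T_i-T_1-N$ is a supermartingale with bounded increments, and $T_1\le t-T_i$. Hence $P(T_i(t)>(1+\varepsilon)t/2\mid\mathcal G)=o(1)$. By (13), $d_i(L)$ exceeds $\varepsilon L/b$ with conditional probability $o(1)$, and exceeds a large multiple of $L$ with probability at most $1/t$. Since $\tau_i$ is $\mathcal G$-measurable, (12) gives
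$$E\,T_i(t)\le F\big((1+\varepsilon)L,(1+\varepsilon)t/2\big)+o(1)\,F(CL,t)+1.\tag{14}$$

*Lower bound.* Write $\tau=\tau_i((1-\varepsilon)L)$, and let $V$ count the positions $n<\tau$ with $h_i(n)\ge1/t$. At such a position, some high $Z_{ik}$ is within $L+\log m$ of the maximum. By the central limit theorem and Lemma 4.1(a), with probability at least $\eta$ it gains $3L$ on every other state over the next $\lceil L^2\rceil$ positions. This forces $\tau$ to have occurred. Iterating gives $P(V>L^4)\le Ce^{-\eta L^2}$.

Fix a tape of $i$ with $V\le L^4$. Each trial leaves position $n$ with probability at least $(1-h_i(n))/r$. The expected number of high draws by $i$ before position $\tau$ and up to time $t$ is thus at most
$$\sum_{n<\min(\tau,t)}\frac{r\,h_i(n)}{1-h_i(n)}\le r\,(L^4t^{1-\varepsilon}+2)=o(t).$$
The expected number of low draws by an action $j\ne1,i$ is at most $rE[T_j(t)\mid\text{tape }i]=o(t)$. Every remaining trial before position $\tau$ selects $i$ with probability at least $1/2$. By Azuma's inequality, $T_i(t)\ge\min(\tau,(1-\varepsilon)t/2)$ with conditional probability $1-o(1)$. Hence
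$$E\,T_i(t)\ge(1-o(1))\,F\big((1-\varepsilon)L,(1-\varepsilon)t/2\big)-1.\tag{15}$$

It remains to evaluate $F(y,n)$ for $y\asymp L$ and $n\asymp t$ with $n\le t$. Put $D=\max_{\rm high}Z_{ik}-\max_{\rm low}Z_{ik}$, so that $|G_i-\max(D,0)|\le\log m$.

(a) Here $D$ is a centered random walk with bounded steps. For such a walk, Nagaev [14] proved that
$$\sup_{y\ge0}\Big|P\big(\max_{k\le s}D(k)<y\big)-P\big(|\zeta|<y/(\sigma_i\sqrt s)\big)\Big|\le C/\sqrt s .$$
Summing over $s\le n$ gives $F(y,n)\sim2\sqrt{2/\pi}\;y\sqrt n/\sigma_i$. Insert this in (14) and (15), and let $\varepsilon\downarrow0$.

(b) The two high-minus-low differences form a centered planar walk. Its covariance is nonsingular, since by (2) the three $\ell_k$ are not collinear. The function $D$ is the maximum or the minimum of the two coordinates. After the covariance is normalized, $\{D<0\}$ is a wedge of angle $\theta$.

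We combine two known results, following the method of [15].

- Brownian motion started at a fixed point of such a wedge survives to time $s$ with probability asymptotic to a positive multiple of $s^{-p/2}$ [16]. By scaling, the Brownian version of $D$ stays below $y$ until time $s$ with probability of order $\min\{1,(y/\sqrt s)^p\}$.
- A centered walk with bounded i.i.d. steps can be coupled with Brownian motion of the same covariance so that their distance up to time $t$ is at most $CL$, except with probability $t^{-2}$ [17].

These give $P(\tau_i(y)>s)\le C(L/\sqrt s)^p$ for $1\le s\le t$. For the reverse bound, fix a large constant $C'$. By Donsker's theorem, with probability bounded below, the walk keeps $D<y/2$ for $\lceil L^2\rceil$ steps and ends with both coordinates below $-C'L$. Coupling the later increments gives $P(\tau_i(y)>t)\ge\eta(L/\sqrt t)^p$.

Since $p<2$, we get $F(y,n)\asymp L^pt^{1-p/2}$. Now apply (14) and (15). ∎

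**[Proof of Theorem 4.3]**

For fixed $t$, the regret is continuous in the means. So $R^*(t)$ is at least the regret at $c_1=\hat\mu$, $c_2=\dots=c_r=c\in(\hat\mu,1)$. By Corollary 4.1, this is asymptotic to $(c-\hat\mu)(1-1/\sqrt r)\,t$. Letting $c\uparrow1$ proves the lower bound.

For the upper bound, all error terms are uniform over (5). Define $B_i$ and $U_i$ for every action, with $\mu_2$ in place of $v$. An action is chosen with output $\mu_2$ only when all actions tie, so $E|B_i(t)-K(t)/r|\le\sqrt t$.

Lemma 4.1(c) is uniform here. For $c_i$ near $\hat\mu$ the binomial probabilities are uniformly $O(n^{-1/2})$. Elsewhere Hoeffding's inequality bounds the expected number of close positions by $O(L)$. Hence
$$E\,|U_i(T_i(t))-K(t)/r|=o(t).\tag{16}$$

Couple each tape monotonically with a tape of mean $\hat\mu$, whose count we call $U_i^*$. Then $U_1\le U_1^*$ and $U_i\ge U_i^*$ for $i\ge2$. Split the regret as
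$$R(t)=(\hat\mu-c_1)\sum_{i\ge2}E\,T_i(t)+\sum_{i\ge2}(c_i-\hat\mu)E\,T_i(t).$$

If $\hat\mu-c_1\le\varepsilon$, the first term is at most $\varepsilon t$. Otherwise $E\,U_1(t)=O_\varepsilon(1)$, and (16) gives $E\,U_i^*(T_i(t))=o(t)$ for $i\ge2$. Since $U_i^*(\lfloor\delta t\rfloor)/t$ has an almost surely positive limit in law for every $\delta>0$, it follows that $E\,T_i(t)=o(t)$. As $\varepsilon$ is arbitrary, the first term is $o(t)$.

For the second term, put $a=c_i-\hat\mu$. Hoeffding's inequality gives
$$a\,E\big[T_i(t)-U_i(T_i(t))\big]\le a\sum_{n<t}e^{-2na^2}=O(\sqrt t).$$
Together with (16), this shows that
$$R(t)\le(1-\hat\mu)\,\frac{r-1}r\,EK(t)+o(t).$$

By (16) again, up to errors of mean $o(t)$, the quantity $(r-1)K(t)/r$ is at most both $t-T_1(t)$ and $(r-1)U_1^*(T_1(t))$. Let $\Lambda$ be the positive occupation time of a Brownian motion. Then
$$\limsup_{t\to\infty}\frac{R^*(t)}t\le(1-\hat\mu)\,E\max_{0\le s\le1}\min\{1-s,\,(r-1)\Lambda(s)\}.$$
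The maximum is $1-S_1$, where $\Lambda(S_1)=(1-S_1)/(r-1)$. Apply Lemma 4.3 to $\Lambda$ and $r-1$ copies of the identity function. It shows that $S_1$ has the law of $1/(1+(r-1)\Lambda(1))$, whose mean is $1/\sqrt r$. ∎

## 5 Discussion

By (6), the automaton judges each action by the worst output in its carrier. An undecided estimator moves quickly while its action looks good, and stalls once the action looks worse than the level $v$. This is a quantitative counterpart, for posterior sampling, of the selection principle in [7].

For a unique optimal action, condition (5) is also necessary. If the best mean is at least $\hat\mu$, or two means are below $\hat\mu$, Corollary 4.1 rules out optimality. An inferior action on the threshold is chosen infinitely often by Lemma 4.1(b). Its likelihood walk oscillates, so its action probability is at least $1/2r$ infinitely often.

Exact ties are exceptional, but Theorem 4.3 shows that they determine the worst case among environments without ties. The search for a normalizing interval in [4] should therefore leave a margin between the best mean and the threshold. No fixed value of $\gamma$ can replace that margin.

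The exponent $1-p/2$ in Theorem 4.2(b) takes every value in $(0,3/4)$ other than the 2-state value $1/2$. Indeed, with three responses, three non-collinear functions $\ell_k$ of equal mean can give any $\rho\in(-1,1)$.

## 6 Conclusion

We determined the limit law of every action count of a β-type LA with finitely many states, in every environment of full support. For 2-state estimators the laws are explicit, and they give the exact asymptotic worst regret in the P-model under the known sufficient condition for optimality.

The expected counts in class $I_2$ were determined only in the cases of Theorem 4.2. Larger carriers, priors that couple the actions, and a normalizing interval that moves during learning remain to be studied.
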